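# On the H² convergence of the method of alternating resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boikanyo and Moroşanu [Nonlinear Anal. 74 (2011) 5147–5160] applied alternating resolvents to the Poisson equation with a maximal monotone boundary condition and a sign constraint. They stated that the iterates converge strongly in $H^2$ if the problem is solvable and the errors are summable. The classical regularity estimate gives only weak convergence. We prove the statement for every scalar boundary graph on a smooth bounded domain, and we construct two examples which mark its limits. On the disc, with fixed polynomial data and no errors, a suitable boundary law makes the convergence in $H^2$ slower than any prescribed rate, although the $L^2$ error is at least halved at each step. It can also prevent convergence in any prescribed Banach space compactly embedded in $H^2$. For systems of two equations the statement is false. A single strongly convex boundary potential gives, on every smooth bounded domain of dimension at least two and for suitable smooth data, iterates which converge weakly but not strongly in $H^2$.

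*MSC:* 47H05; 47J25; 35J65

*Keywords:* Alternating resolvents; Maximal monotone graph; Nonlinear boundary condition; Arbitrarily slow convergence; Logarithmic energy

## 1. Introduction and preliminaries

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded, connected, open set with $C^\infty$ boundary $\Gamma$ and outward normal $\nu$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $u^+=\max\{u,0\}$. Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. The letters $c$ and $C$ stand for positive constants which do not depend on the iteration index.

Given $f\in L^2(\Omega)$ and a maximal monotone graph $\beta\subset\mathbb R\times\mathbb R$, consider the problem
$$-\Delta u=f\ \text{ in }\Omega,\qquad -\partial_\nu u\in\beta(u)\ \text{ on }\Gamma,\qquad u\ge0\ \text{ in }\Omega. \tag{1}$$
By a theorem of Brézis [1] (see also [2, Proposition 2.9]), the operator
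$$Au=-\Delta u-f,\qquad D(A)=\{u\in H^2(\Omega)\mid -\partial_\nu u\in\beta(u)\text{ a.e. on }\Gamma\},$$
is maximal monotone in $L^2(\Omega)$, and its resolvent maps bounded subsets of $L^2(\Omega)$ into bounded subsets of $H^2(\Omega)$. The solutions of (1) are the common zeros of $A$ and of the normal cone to the set of nonnegative functions.

A common zero of two maximal monotone operators can be approximated by applying their resolvents in turn. Weak convergence was proved by Bregman [3] for projections and by Bauschke, Combettes and Reich [4] for resolvents. Hundal [5] showed that strong convergence may fail; see [6] for recent examples. Boikanyo and Moroşanu [7] allowed errors and variable parameters and introduced strongly convergent variants, which were studied further in [8,9]. For problem (1), the method reads
$$y_{n+1}-\Delta y_{n+1}=f+y_n^++e_n\ \text{ in }\Omega,\qquad -\partial_\nu y_{n+1}\in\beta(y_{n+1})\ \text{ on }\Gamma. \tag{2}$$
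If (1) is solvable and $\sum\|e_n\|<\infty$, then $(y_n)$ converges in $L^2(\Omega)$ to a solution $u$, for every $y_0\in L^2(\Omega)$; see [7, Theorem 1, Remark 4 and Example 2].

The paper [7] ends with the assertion that $y_n\to u$ in $H^2(\Omega)$. Equation (2) does show that $\Delta y_n\to\Delta u$, and the assertion follows readily when $\beta$ is Lipschitz. In general, however, $y_n-u$ does not satisfy the boundary condition, and the estimate of Brézis yields only $y_n\rightharpoonup u$ in $H^2(\Omega)$. We know of no earlier proof for arbitrary $\beta$.

In this paper we prove the assertion (Theorem 1) and show that it is sharp in three respects.

- No rate of convergence in $H^2$ holds for all $\beta$, even among continuous and strongly monotone $\beta$ with fixed polynomial data on the disc (Theorem 2).
- In the same setting, $H^2$ cannot be replaced by any Banach space compactly embedded in it (Corollary 1).
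- The assertion fails for systems of two equations, although maximal monotonicity and the $H^2$ estimate survive (Theorem 3).

Arbitrarily slow convergence is known for alternating projections onto two subspaces whose sum is not closed [10]. In that result, as in [5,6], the difficulty is already present in the underlying Hilbert space. In our examples the iteration is a compact strict contraction of $L^2$. The contrast between equations and systems has a precedent for Lipschitz superposition operators on first order Sobolev spaces, which are continuous in the scalar case [11] but need not be in the vector case [12]. Those results do not apply here, since $\beta$ need be neither Lipschitz nor single valued.

## 2. Preliminary lemmas

We begin on the real line. For an interval $J$ and $h>0$, put
$$[g]_J^2=\iint_{J\times J}\frac{|g(x)-g(x')|^2}{|x-x'|^2}\,dx\,dx',\qquad D_hg(x)=\frac{g(x+h)-g(x)}h .$$
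We denote by $J^*$ the interval with the same center as $J$ and three times its length.

Let $\sigma$ be a finite positive measure with compact support. It has *finite energy* if $\iint\log^+(1/|x-x'|)\,d\sigma\,d\sigma<\infty$. In that case it has no atoms, it belongs to $H^{-1/2}(\mathbb R)$, and
$$\|\sigma\|_{H^{-1/2}}^2=\iint B(x-x')\,d\sigma(x)\,d\sigma(x'). \tag{3}$$
Here the Bessel kernel $B$ is positive, continuous away from $0$, and bounded by $C(1+\log^+(1/|x|))$; see [13, Chapters 1 and 2].

**Lemma 1.** *Let $\sigma$ be a finite positive measure on a compact interval $J$ of length $\ell$. If $|g(x')-g(x)|\ge\sigma((x,x'))$ for almost all pairs $x<x'$ in $J^*$, then*
$$[g]_{J^*}^2\ge2\iint\log^+\frac{\ell}{2|x-x'|}\,d\sigma(x)\,d\sigma(x').$$

**Proof.** Write the square of $\sigma((x,x'))$ as a double integral and change the order of integration. A pair of points of $J$ at distance $d$ receives a weight of at least
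$$2\int_0^\ell\!\!\int_0^\ell\frac{ds\,ds'}{(d+s+s')^2}=2\log\frac{(d+\ell)^2}{d(d+2\ell)}\ge2\log^+\frac{\ell}{2d}.\qquad\square$$

Let $Mq(x)$ be the supremum of the means of $|q|$ over the bounded intervals containing $x$. The function $Mq$ is lower semicontinuous, so $Mq\le M(Mq)$ everywhere. The operator $M$ is bounded on $L^2(\mathbb R)$, commutes with translations, and satisfies $|Mq-M\tilde q|\le M(q-\tilde q)$. Hence it is continuous on $L^2(\mathbb R)$ and, as in Kinnunen [14], satisfies $\|Mq\|_{H^{1/2}}\le C\|q\|_{H^{1/2}}$.

If $q\in H^{1/2}(\mathbb R)$ and $\sigma$ has finite energy, then the duality pairing satisfies
$$\int Mq\,d\sigma\le\langle\sigma,Mq\rangle\le\int M(Mq)\,d\sigma. \tag{4}$$
Indeed, the means of $Mq$ over $(x-r,x+r)$ are $H^1$ functions of $x$ which converge to $Mq$ in $H^{1/2}$ as $r\to0$. They are bounded by $M(Mq)$, and their pointwise lower limit is at least $Mq$. Thus (4) follows from Fatou's lemma.

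Let $\mu$ be the Lebesgue–Stieltjes measure of $\beta$ on the interior of the interval $D(\beta)$. If $(t,s),(t',s')\in\beta$ and $t<t'$, then $\mu((t,t'))\le s'-s$. If both $t$ and $t'$ are interior points, then also $s'-s\le\mu([t,t'])$.

For $v\in H^{3/2}(\mathbb R)$, $g\in H^{1/2}(\mathbb R)$ and $\rho\in C_c^\infty(\mathbb R)$, set
$$Q_\rho(v,g)=\langle g',\rho v'\rangle=\lim_{h\downarrow0}\int\rho\,D_hv\,D_hg\,dx. \tag{5}$$
The next lemma is our main tool. The use of maximal functions to isolate a set on which a function has controlled slopes is familiar from the semicontinuity theory of Acerbi and Fusco [15].

**Lemma 2.** *Let $U$ be a bounded open interval and $0\le\rho\in C_c^\infty(U)$. Let $v\in H^{3/2}(\mathbb R)$ and $g\in H^{1/2}(\mathbb R)$ satisfy $g\in\beta(v)$ a.e. on $U$.*

(i) *We have $Q_\rho(v,g)\ge0$, with equality if $\mu$ is purely atomic.*

(ii) *Let the pairs $(v_n,g_n)$ satisfy the same assumptions, with the same $\beta$. If $(v_n)$ is bounded in $H^{3/2}(\mathbb R)$ and $v_n\to v$ in $L^2(\mathbb R)$, then $Q_\rho(v,g)\le\liminf Q_\rho(v_n,g_n)$.*

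**Proof.** By monotonicity, the integrand in (5) is nonnegative for small $h$. This gives the inequality in (i).

*Step 1: localization.* Fix $\eta\in(0,1/4)$. Choose $a_k\in C_c^\infty(\mathbb R)$ with $a_k\to v'$ in $H^{1/2}$, and put
$$m_k=M(M(v'-a_k)),\qquad \psi_k=(\rho-1/k)^+\,\operatorname{sgn}(a_k)\,\big(|a_k|-1/k-m_k/\eta\big)^+ .$$
Then $m_k\to0$ in $H^{1/2}$. The map $(a,b)\mapsto\operatorname{sgn}(a)(|a|-b)^+$ is Lipschitz on $\mathbb R\times[0,\infty)$, and the factors $(\rho-1/k)^+$ are uniformly bounded and uniformly Lipschitz. Thus $(\psi_k)$ is bounded in $H^{1/2}$. It converges to $\rho v'$ in $L^2$, hence weakly in $H^{1/2}$. Fix $k$ such that
$$Q_\rho(v,g)\le\eta+\langle g',\psi_k\rangle=\eta+\lim_{h\downarrow0}\int\psi_kD_hg\,dx, \tag{6}$$
and write $a=a_k$ and $m=m_k$. We have $|\psi_k|\le\rho|a|$, and $\psi_k$ vanishes outside the compact set
$$G=\{\rho\ge1/k,\ |a|\ge1/k,\ m\le\eta|a|\}.$$

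Cover $G$ by finitely many compact intervals $J_i$ with disjoint interiors, each containing a point $x_i\in G$. Put $p_i=|a(x_i)|$ and $r_i=\rho(x_i)$. We take the intervals so short that $J_i^*\subset U$ and
$$|a-a(x_i)|\le\eta p_i,\qquad|\rho-r_i|\le\eta r_i\qquad\text{on }J_i^*.$$

In Steps 2 and 3 we fix $i$ and write $J=J_i$, $p=p_i$ and $F=G\cap J$. We may assume that $a(x_i)>0$. Otherwise we change the signs of $v,g,v_n,g_n,a$ and replace $\beta$ by $t\mapsto-\beta(-t)$. Since $M(v'-a)\le m\le2\eta p$ on $F$, we have
$$(1-3\eta)p\le\frac{v(x')-v(x)}{x'-x}\le(1+3\eta)p\qquad(x\in F,\ x'\in J^*,\ x'\ne x). \tag{7}$$
In particular, $v$ is strictly increasing on $F$, and $v(F)$ is a compact subset of the interior of $D(\beta)$. The formula $\sigma(S)=\mu(v(S\cap F))$ therefore defines a finite measure. Denote its mass by $\kappa_i$.

*Step 2: an upper estimate.* For small $h$ and a.e. $x\in F$, (7) gives
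$$|g(x+h)-g(x)|\le\mu\big([v(x),\,v(x)+(1+3\eta)ph]\big).$$
For a given $t$, the set of $x\in F$ for which this interval contains $t$ has diameter at most $(1+3\eta)h/(1-3\eta)$. It is empty unless $\operatorname{dist}(t,v(F))\le2ph$. By Fubini's theorem,
$$\limsup_{h\downarrow0}\int_F|D_hg|\,dx\le\frac{1+3\eta}{1-3\eta}\,\kappa_i .$$
Summing over $i$ and using (6), we obtain
$$Q_\rho(v,g)\le\eta+\frac{(1+\eta)^2(1+3\eta)}{1-3\eta}\sum_ir_ip_i\kappa_i. \tag{8}$$

If $x<x'$ lie in $J^*$, then (7) shows that $v$ maps $F\cap(x,x')$ into $(v(x),v(x'))$. Hence $\sigma((x,x'))\le|g(x')-g(x)|$ for almost all such pairs. By Lemma 1, $\sigma$ has finite energy, and so it has no atoms. If $\mu$ is purely atomic, this forces $\kappa_i=0$ for every $i$. Since $\eta$ is arbitrary, (8) then completes the proof of (i).

*Step 3: a lower estimate.* Under the assumptions of (ii), $v_n\to v$ in $H^1(\mathbb R)$, hence uniformly. Let $F'$ be the intersection of $F$ with a compact interval in the interior of $J$. By (7), for large $n$ all the levels $v(x)$, $x\in F'$, lie above the value of $v_n$ at the left end of $J$ and below its value at the right end. We may therefore define the increasing map
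$$X_n(x)=\min\{z\in J\mid v_n(z)=v(x)\},\qquad x\in F'.$$
From (7) and the Cauchy–Schwarz inequality,
$$(1-3\eta)p\,|X_n(x)-x|\le\|v_n-v\|_{L^\infty},$$
$$(1-3\eta)p\,|x-x'|\le\|v_n'\|_{L^2}\,|X_n(x)-X_n(x')|^{1/2}.$$

Let $\tilde\sigma$ be the restriction of $\sigma$ to $F'$, and let $\sigma_n$ be its image under $X_n$. The first inequality shows that $\sigma_n\to\tilde\sigma$ as distributions. The second gives
$$B(X_n(x)-X_n(x'))\le C\big(1+\log^+(1/|x-x'|)\big).$$
By (3) and dominated convergence, the $H^{-1/2}$ norms converge as well. Thus $\sigma_n\to\tilde\sigma$ strongly in $H^{-1/2}$.

Put $q_n=v_n'-a$. The sequence $(Mq_n)$ is bounded in $H^{1/2}$ and converges in $L^2$ to $M(v'-a)$, so it converges weakly in $H^{1/2}$. Using both parts of (4), we get
$$\limsup_{n\to\infty}\int Mq_n\,d\sigma_n\le\langle\tilde\sigma,M(v'-a)\rangle\le\int_{F'}m\,d\sigma\le2\eta p\,\sigma(F'). \tag{9}$$

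Fix a large $n$, and let $h$ be so small that $X_n(F')+[-h,h]\subset J$. Set
$$\lambda(x)=\big((1-\eta)p-Mq_n(X_n(x))\big)^+,\qquad S_z=\{x\in F'\mid\lambda(x)>0,\ z<X_n(x)<z+h\}.$$
If $x\in S_z$, the means of $v_n'$ over $[z,X_n(x)]$ and over $[X_n(x),z+h]$ are at least $\lambda(x)$. Consequently,
$$D_hv_n(z)\ge\lambda(x)\qquad\text{and}\qquad v_n(z)<v(x)<v_n(z+h).$$
Since $g_n\in\beta(v_n)$, it follows that $g_n(z+h)-g_n(z)\ge\mu(v(S_z))=\sigma(S_z)$ for a.e. $z$ with $S_z\ne\emptyset$. Therefore,
$$\int_JD_hv_n\,D_hg_n\,dz\ge\frac1h\int_J\int_{S_z}\lambda\,d\sigma\,dz=\int_{F'}\lambda\,d\sigma\ge(1-\eta)p\,\sigma(F')-\int Mq_n\,d\sigma_n .$$
Let $h\to0$, then let $n\to\infty$ and use (9). As $\sigma$ has no atoms, $\sigma(F')$ can be taken arbitrarily close to $\kappa_i$. Summation over $i$ yields
$$\liminf_{n\to\infty}Q_\rho(v_n,g_n)\ge(1-\eta)(1-3\eta)\sum_ir_ip_i\kappa_i .$$
Comparing this with (8) and letting $\eta\to0$, we obtain (ii). $\square$

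We now pass to the boundary. The form $Q(v,g)=\langle-\Delta_\Gamma v,g\rangle$ is continuous on $H^{3/2}(\Gamma)\times H^{1/2}(\Gamma)$. It equals $\int_\Gamma\nabla_\Gamma v\cdot\nabla_\Gamma g$ when $g\in H^1(\Gamma)$.

**Lemma 3.** *Let $v\in H^{3/2}(\Gamma)$ and $g\in H^{1/2}(\Gamma)$ satisfy $g\in\beta(v)$ a.e. Then $Q(v,g)\ge0$, with equality if $\mu$ is purely atomic. If the pairs $(v_n,g_n)$ satisfy the same assumptions and $v_n\rightharpoonup v$ in $H^{3/2}(\Gamma)$, then $Q(v,g)\le\liminf Q(v_n,g_n)$.*

**Proof.** Near each point of $\Gamma$ choose a smooth orthonormal frame. Each field of the frame becomes $\partial_x$ in a suitable chart $(x,z)\in\mathbb R\times\mathbb R^{N-2}$; when $N=2$ the variable $z$ is absent. By a partition of unity, $Q(v,g)$ is a finite sum of terms
$$\int Q_{\rho(\cdot,z)}\big(v(\cdot,z),g(\cdot,z)\big)\,dz .$$
Here $\rho\ge0$ is smooth with compact support in an open cube, and $v,g$ are read in the chart and multiplied by a cutoff function equal to $1$ on the cube. The formula is clear for smooth functions. It extends by density, since $H^s(\mathbb R^{N-1})$ embeds in $L^2(dz;H^s(\mathbb R))$ for $s\ge0$. The first assertion now follows from Lemma 2(i).

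For the second, it suffices to treat one term. Denote its integrands by $Q_n(z)$ and $Q_\infty(z)$. Pass to a subsequence along which $\int Q_n\,dz$ tends to its lower limit and $v_n(\cdot,z)\to v(\cdot,z)$ in $L^2(\mathbb R)$ for a.e. $z$. For $\varepsilon>0$ and a.e. $z$, we have
$$Q_\infty(z)\le\liminf_{n\to\infty}\Big(Q_n(z)+\varepsilon\|v_n(\cdot,z)\|^2_{H^{3/2}}\Big).$$
Indeed, if the right side is finite, Lemma 2(ii) applies to a subsequence realizing it. Integrate, use Fatou's lemma, and let $\varepsilon\to0$. $\square$

For $u\in H^2(\Omega)$, put $E(u)=Q(u|_\Gamma,-\partial_\nu u)$. We shall use the classical identity
$$\|D^2u\|^2+2E(u)+R(u)=\|\Delta u\|^2, \tag{10}$$
where $R(u)$ is the integral over $\Gamma$ of a quadratic form in $\nabla u$ whose smooth coefficients depend only on the curvature of $\Gamma$; see [16, Theorem 3.1.1.1].

**Lemma 4.** (i) *If $E(u)\ge0$, then $\|u\|_{H^2}\le C(\|u\|+\|\Delta u\|)$, where $C$ depends only on $\Omega$.*

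(ii) *If $u_n\rightharpoonup u$ in $H^2(\Omega)$ and $\Delta u_n\to\Delta u$ in $L^2(\Omega)$, then*
$$\|D^2(u_n-u)\|^2=2E(u)-2E(u_n)+o(1).$$

**Proof.** The map $u\mapsto\nabla u|_\Gamma$ is compact from $H^2(\Omega)$ to $L^2(\Gamma)$. Hence $|R(u)|+\|u\|_{H^1}^2\le\frac12\|u\|_{H^2}^2+C\|u\|^2$, and (10) gives (i). In (ii), the same compactness gives $R(u_n)\to R(u)$. Also $\|D^2(u_n-u)\|^2=\|D^2u_n\|^2-\|D^2u\|^2+o(1)$, so the result follows from (10). $\square$

## 3. Main results

We first establish the convergence whose limits are examined afterwards.

**Theorem 1.** *Let $\beta$ be any maximal monotone graph in $\mathbb R\times\mathbb R$. If $u_n,u\in D(A)$, and $u_n\to u$ and $Au_n\to Au$ in $L^2(\Omega)$, then $u_n\to u$ in $H^2(\Omega)$. In particular, the resolvent of $A$ is continuous from $L^2(\Omega)$ to $H^2(\Omega)$. If (1) is solvable and $\sum\|e_n\|<\infty$, every sequence generated by (2) converges strongly in $H^2(\Omega)$ to a solution of (1).*

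**Proof.** By Lemmas 3 and 4(i), $(u_n)$ is bounded in $H^2(\Omega)$, so $u_n\rightharpoonup u$ in this space. Lemma 3 gives $E(u)\le\liminf E(u_n)$, and Lemma 4(ii) gives strong convergence. The resolvent is nonexpansive in $L^2(\Omega)$, so its continuity into $H^2(\Omega)$ follows.

By the result of [7] recalled in Section 1, $(y_n)$ converges in $L^2(\Omega)$ to a solution $u\ge0$. Hence $y_{n+1}=(I+A)^{-1}(y_n^++e_n)\to(I+A)^{-1}u=u$ in $H^2(\Omega)$. $\square$

**Remark 1.** Under the assumptions of [7, Theorems 2 and 3], the regularized algorithms of that paper produce points $x_{2n+1}\in D(A)$ which converge to a common zero and satisfy $Ax_{2n+1}\to0$. For the present operator $A$, these points therefore converge in $H^2(\Omega)$ as well.

Theorem 1 provides no rate. The next result shows that none is available, even when the convergence in all lower Sobolev norms is geometric.

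**Theorem 2.** *Let $\Omega$ be the unit disc in $\mathbb R^2$, and let*
$$f=-8x_1,\qquad y_0=7-x_1(2-|x|^2),\qquad e_n=0 .$$
*For every sequence of positive numbers $\varepsilon_n\to0$, there is a continuous function $\beta:\mathbb R\to\mathbb R$, with $\beta(t)-t$ nondecreasing, such that (1) has a unique solution $u$ and the iterates (2) have the following properties, where $\delta_n=\|y_n-u\|$:*

(a) *$0<\delta_{n+1}\le\delta_n/2$ for all $n$;*

(b) *$\|y_n-u\|_{H^2}\ge\varepsilon_n$ for all sufficiently large $n$;*

(c) *for each $s\in[1,2)$ there are constants $c,C>0$ such that, for all sufficiently large $n$,*
$$c\,n^{-2}\delta_n^{2-s}\le\|y_n-u\|_{H^s}\le C\delta_n^{2-s}.$$

**Proof.** We construct a solution whose boundary flux has a singular part carried by a Cantor set. On a fixed proportion of the small intervals of this set, the values of $y_n$ will fall into ranges where $\beta$ is Lipschitz.

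*Step 1: a Cantor measure.* For $n\ge1$, put $\bar\varepsilon_n=1/n+\sup_{j\ge n}\varepsilon_j$. Define
$$L_0=0,\qquad L_1=4+2(\bar\varepsilon_1-\bar\varepsilon_2),\qquad L_i=\tfrac32L_{i-1}+2^i(\bar\varepsilon_i-\bar\varepsilon_{i+1})\quad(i\ge2).$$
Dividing the recursion by $2^i$ and summing, we see that
$$\bar\varepsilon_n\le\sum_{i\ge n}2^{-i}L_i<\infty. \tag{11}$$
Let $\ell_k=e^{-L_k}$, so that $\ell_{k+1}\le\ell_k/7$. Take $[1,2]$ as the interval of level $0$. From each interval of level $k$, keep the two end subintervals of length $\ell_{k+1}$. Distinct intervals of level $k$ are then at least $5\ell_k$ apart.

Let $K$ be the resulting Cantor set. Let $\sigma$ be the measure on $K$ which gives mass $\kappa2^{-k}$ to each interval of level $k$, where $\kappa>0$ will be chosen below. As in the classical criterion for a Cantor set to have positive capacity (see [17]), for every $\theta$ we have
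$$\int\log^+\frac1{|\theta-t|}\,d\sigma(t)=\int_0^1\sigma((\theta-r,\theta+r))\frac{dr}r\le\kappa\sum_{k\ge0}2^{-k}(L_{k+1}-L_k)<\infty. \tag{12}$$

*Step 2: the solution and the graph.* Parametrize $\Gamma$ by the polar angle $\theta\in[-\pi,\pi]$. Let $\omega(\theta)$ be $\sigma([0,|\theta|])$ minus its mean value. This function is continuous, and it belongs to $H^{1/2}(\Gamma)$ because $\sigma$ has finite energy. Let $h\in H^2(\Omega)$ be the harmonic function with $-\partial_\nu h=\omega$ and zero mean on $\Gamma$. It is even in $\theta$.

The cosine coefficients of $\omega$ are $-\frac2{\pi j}\int\sin jt\,d\sigma(t)$. Hence, on $\Gamma$ and for $0<\theta<\pi$, we have $\partial_\theta h=-P$, where
$$P(\theta)=\frac2\pi\sum_{j\ge1}\frac{\sin j\theta}{j}\int\sin jt\,d\sigma(t)=\frac1{2\pi}\int\log\Big(1+\frac{\sin\theta\,\sin t}{\sin^2\frac{\theta-t}2}\Big)d\sigma(t),$$
the series being understood in $L^2$. We can fix $\kappa$ so small that
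$$0\le P(\theta)\le\tfrac12\sin\theta\qquad(0<\theta<\pi).$$
To see this, use (12) for $\theta\in[1/2,5/2]$, and $\log(1+x)\le x$ for the other values of $\theta$. The oscillation of $h$ on $\Gamma$ is then at most $1$, so $|h|\le1$ in $\Omega$. The harmonic functions $x\cdot\nabla h$ and $\partial_\theta h$ have bounded traces, so $h$ is Lipschitz.

Set
$$u=3-x_1(2-|x|^2)+h .$$
Then $u>0$ and $-\Delta u=f$. The trace and the flux of $u$ are the even functions
$$v=3-\cos\theta+h,\qquad g=-\partial_\nu u=-\cos\theta+\omega,$$
and
$$\tfrac12\sin\theta\le v'(\theta)\le\sin\theta\qquad\text{a.e. on }(0,\pi). \tag{13}$$

Define $\beta(v(\theta))=g(\theta)$ for $0\le\theta\le\pi$, and extend $\beta$ continuously to $\mathbb R$ with slope $1$. Since $g-v=\omega-h-3$ is nondecreasing on $[0,\pi]$, the function $\beta(t)-t$ is nondecreasing. Thus $u$ is the unique solution of (1). By (13), $\beta$ is $2$-Lipschitz on $v([b,b'])$ whenever $(b,b')\subset(0,\pi)\setminus K$.

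*Step 3: pointwise control of the error.* We use the comparison principle for $I-\Delta$ with a monotone boundary condition, which follows by testing with the positive part of a difference.

We have $y_0\ge u$ and $-\Delta y_0=f$. On $\Gamma$, $y_0\ge6>v(\pi)$, and therefore $\partial_\nu y_0+\beta(y_0)\ge\cos\theta+g(\pi)\ge0$. By comparison and induction, $u\le y_{n+1}\le y_n$. Put $w_n=y_n-u$ and $g_n=\beta(y_n|_\Gamma)$. For $n\ge1$,
$$-\Delta w_n=w_{n-1}-w_n\ge0,\qquad -\partial_\nu w_n=g_n-g\ge w_n\ge0. \tag{14}$$
Multiplication by $w_n$ gives
$$\|w_n\|^2+\|\nabla w_n\|^2+\|w_n\|^2_{L^2(\Gamma)}\le\delta_{n-1}\delta_n .$$
On the disc, $\|w\|^2\le\|\nabla w\|^2+\|w\|_{L^2(\Gamma)}^2$, as one sees by integrating $\operatorname{div}(w^2x)$. Hence
$$\delta_n\le\tfrac12\delta_{n-1},\qquad\|w_n\|_{H^1}\le\delta_{n-1},\qquad\|\Delta w_n\|\le\delta_{n-1}. \tag{15}$$

Let $\alpha_n=\int_\Omega w_n$, and let $T$ be the inverse of $I-\Delta$ with the Neumann condition. In dimension two, $T$ is bounded from $L^2$ to $L^\infty$ and, by duality, from $L^1$ to $L^2$. Since $w_{n+1}\le Tw_n$ by (14), we have
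$$\sup w_{n+2}\le C\alpha_n. \tag{16}$$

For a lower bound, note that each $w_n$, including $w_0=4-h$, is nonnegative and superharmonic. Its mean over $\{|x|<1/4\}$ is at least its mean over $\Omega$. The mean value inequality on discs of radius $1/2$ then gives $w_n\ge\alpha_n/(4\pi)$ for $|x|\le1/4$. Comparing with a multiple of $\log(1/|x|)$ on the remaining annulus, we find
$$w_n\ge\tau_n\varphi,\qquad\text{where }\varphi=(1-|x|^2)^2,\quad\tau_n=c\alpha_n .$$

Let $O_t$ be the rotation through the angle $t$, and consider $\zeta=u\circ O_t+\tau_n\varphi/17$. Both $\varphi$ and $\partial_\nu\varphi$ vanish on $\Gamma$, so $-\partial_\nu\zeta=\beta(\zeta)$. A direct calculation gives $\varphi-\Delta\varphi\le17\varphi-4$. Since $u+f$ is Lipschitz,
$$\zeta-\Delta\zeta\le u+f+Ct+\tau_n\varphi-\tfrac4{17}\tau_n\le f+y_n$$
whenever $0\le t\le c'\alpha_n$, with $c'>0$ small enough. Thus $y_{n+1}\ge\zeta$ for these $t$.

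The choice $t=0$ gives $\alpha_{n+1}\ge c\alpha_n$. Next take $t=c'\alpha_n$, where we may assume $c'\alpha_0\le1/2$. By (13),
$$w_{n+1}(\theta)\ge v(\theta+t)-v(\theta)\ge c\alpha_n\qquad(1/2\le\theta\le5/2).$$
Together with (16), these estimates show that $\alpha_{n-1}$, $\alpha_n$, $\delta_n$ and $\sup w_n$ are positive and comparable for $n\ge2$. This proves (a). It also gives a constant $c_1>0$ such that, for $n\ge2$,
$$\delta_{n+1}\ge c\delta_n,\qquad 2c_1\delta_n\le w_n(\theta)\le C\delta_n\quad(1/2\le\theta\le5/2). \tag{17}$$

*Step 4: proof of* (b). Let $n$ be large, put $r=c_1\delta_n$, and let $k=k(n)$ be the least integer with $\ell_k\le r$. Then $k\to\infty$. By (17), $L_{k-1}\le Cn$. Hence $(3/2)^k\le Cn$, and so
$$2^k\le Cn^2. \tag{18}$$

Let $m\ge1$ be a fixed integer, and let $b$ be the right endpoint of an interval of level $k-m$. The interval $(b,b+\ell_{k-m})$ lies in $(1,3)\setminus K$, and $\ell_{k-m}\ge7^{m-1}r$. By (13) and (17), we can choose $m$, independently of $n$ and $b$, so that
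$$v(b+\ell_{k-m})-v(b)\ge\max_{1\le\theta\le2}w_n(\theta).$$
Consider the interval $J=[b-\ell_k,b]$ of level $k$. For $\theta\in J$ we have $v(\theta)\ge v(b)-r$ and $w_n(\theta)\ge2r$. Thus
$$v(b)\le y_n(\theta)\le v(b+\ell_{k-m})\qquad(\theta\in J).$$
On this range of values $\beta$ is $2$-Lipschitz. Therefore,
$$[g_n]_J^2\le4[y_n]_J^2\le C\ell_k\int_J|\partial_\theta y_n|^2\,d\theta .$$
There are $2^{k-m}$ such intervals $J$, and they are disjoint. Since $(y_n)$ is bounded in $H^2(\Omega)$,
$$\sum_J[g_n]_J^2\le C\delta_n\le C2^{-n}. \tag{19}$$

Each $J$ contains an interval $J'$ of level $k+2$ with $(J')^*\subset J$, namely the second one from the left. Apply Lemma 1 to $g$ and to the restriction of $\sigma$ to $J'$. The pairs of points of $J'$ which lie in a common interval of level $i\ge k+2$ have $\sigma\otimes\sigma$ measure $\kappa^22^{-k-2-i}$. Consequently,
$$[g]_J^2\ge2\iint_{J'\times J'}\log^+\frac{\ell_{k+3}}{|t-t'|}\,d\sigma(t)\,d\sigma(t')\ge2\kappa^2\sum_{i\ge k+4}2^{-k-2-i}(L_i-L_{i-1}).$$
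We have $L_i-L_{i-1}\ge L_i/3$, and (18) gives $k+4\le n$ for large $n$. Summing over $J$ and using (11), we obtain
$$\sum_J[g]_J^2\ge c\,\bar\varepsilon_n. \tag{20}$$
By the trace theorem, (19) and (20),
$$C\|w_n\|_{H^2}\ge\Big(\sum_J[g_n-g]_J^2\Big)^{1/2}\ge c\,\bar\varepsilon_n^{1/2}-C2^{-n/2}.$$
Since $\bar\varepsilon_n\to0$ and $\bar\varepsilon_n\ge\max\{\varepsilon_n,1/n\}$, this proves (b).

*Step 5: proof of* (c). By (15) and (17), $\|w_n\|_{H^1}\le C\delta_n$. Interpolation with the $H^2$ bound gives the upper estimate.

For the lower estimate, keep one of the points $b$ from Step 4. On the arc $b-2r\le\theta\le b-r$ we have $v(\theta)\le v(b-\ell_k)$ and $y_n(\theta)\ge v(b)$. Hence, by (18),
$$g_n(\theta)-g(\theta)\ge g(b)-g(b-\ell_k)\ge\kappa2^{-k}\ge cn^{-2}.$$
Choose a Lipschitz function $\chi$ which equals $1$ on this arc, is supported in a disc of radius $2r$, and satisfies $0\le\chi\le1$ and $|\nabla\chi|\le1/r$. Recall that $g_n\ge g$ on all of $\Gamma$. Green's formula, Hölder's inequality and the embedding $H^{s-1}(\Omega)\subset L^{2/(2-s)}(\Omega)$ give
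$$c\,rn^{-2}\le\int_\Gamma(g_n-g)\chi=-\int_\Omega(\nabla w_n\cdot\nabla\chi+\chi\Delta w_n)\le Cr^{s-1}\|w_n\|_{H^s}+Cr\delta_n .$$
As $\delta_n=o(n^{-2})$ and $r=c_1\delta_n$, the lower estimate follows. $\square$

**Remark 2.** Part (c) shows that the rates obtained by interpolating between the $H^1$ error and the $H^2$ bound are attained, up to a power of $n$, by one sequence for all $s\in[1,2)$ at once.

**Corollary 1.** *Let $\Omega$, $f$, $y_0$ and $e_n$ be as in Theorem 2, and let $X$ be a Banach space compactly embedded in $H^2(\Omega)$. Then $\beta$ can be chosen as in that theorem so that $\|y_n-u\|_X\to\infty$, the norm being understood as $+\infty$ outside $X$.*

**Proof.** Since $w_0=4-h\le5$, the construction always gives $\delta_n\le9\cdot2^{-n}$. By compactness, the numbers
$$\gamma_n=\sup\{\|w\|_{H^2}\mid\|w\|_X\le1,\ \|w\|\le9\cdot2^{-n}\}$$
tend to zero. Apply Theorem 2 with $\varepsilon_n=\gamma_n^{1/2}+2^{-n}$. If $\|w_n\|_X\le C$ for infinitely many $n$, with $C\ge1$, then $\varepsilon_n\le\|w_n\|_{H^2}\le C\gamma_n\le C\varepsilon_n^2$ for infinitely many $n$. This is impossible. $\square$

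## 4. The case when β is vector valued

We now consider (1) and (2) for functions with values in $\mathbb R^2$. Inequalities and positive parts are taken componentwise, and $\beta$ is the subdifferential of a convex function on $\mathbb R^2$.

Lemma 2 requires the same scalar graph for every $n$. In a system, the second component can change the graph seen by the first. We make it select finer and finer staircases. The resulting loss of energy in the limit is reminiscent of the phenomenon found by Cioranescu and Murat [18] in perforated domains.

Put $a_k=e^{-k!}$, and define the closed set
$$\Lambda=(\mathbb R\times\{0\})\cup\bigcup_{k\ge1}\big(a_k\mathbb Z\times\{a_k\}\big).$$
Following a construction of Asplund [19], set
$$j(\xi)=\tfrac12|\xi|^2+\sup_{p\in\Lambda}\big(p\cdot\xi-\tfrac12|p|^2\big)=|\xi|^2-\tfrac12\operatorname{dist}(\xi,\Lambda)^2 .$$
This function is finite and strongly convex. By the formula for the subdifferential of a maximum,
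$$\beta(\xi):=\partial j(\xi)=\xi+\operatorname{conv}\{p\in\Lambda\mid|\xi-p|=\operatorname{dist}(\xi,\Lambda)\}. \tag{21}$$

**Theorem 3.** *Let $\Omega\subset\mathbb R^N$, $N\ge2$, be any domain as in Section 1, and let $\beta$ be given by (21). Let $u\in C^\infty(\overline\Omega)$ be a nonnegative scalar function with $-\partial_\nu u=2u$ on $\Gamma$ and $\nabla_\Gamma u\not\equiv0$. Take*
$$f=(-\Delta u,0),\qquad y_0=(0,1),\qquad e_n=0 .$$
*Then $(u,0)$ is the unique solution of (1), and (2) defines a sequence $y_n=(t_n,z_n)$ in $H^2(\Omega;\mathbb R^2)$. This sequence converges to $(u,0)$ geometrically in $H^s$ for every $0\le s<2$, and weakly in $H^2$. It does not converge strongly in $H^2$. More precisely, along a subsequence,*
$$\|D^2(t_{n_k}-u)\|^2\to2\int_\Gamma|\nabla_\Gamma u|^2>0 .$$

Functions $u$ as in the theorem exist on every such domain. Choose a positive smooth function on $\Gamma$ which is not locally constant, extend it with the required normal derivative, and cut it off near $\Gamma$.

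**Proof.** We first check that the resolvent satisfies the usual $H^2$ estimate, by the approximation argument used in the scalar case. Let $F\in L^2(\Omega;\mathbb R^2)$, and let $\beta_\lambda$ be the Yosida approximation of $\beta$. The problem
$$y-\Delta y=F,\qquad-\partial_\nu y=\beta_\lambda(y)$$
has a variational solution, and $\|y\|\le\|F\|$ because $\beta_\lambda(0)=0$. Since $\beta_\lambda$ is Lipschitz, the boundary datum belongs to $H^{1/2}(\Gamma)$, so $y\in H^2$. By monotonicity, the components of $y$ satisfy
$$E(y^1)+E(y^2)=\int_\Gamma\nabla_\Gamma y:\nabla_\Gamma\beta_\lambda(y)\ge0 .$$
Adding (10) for the two components and arguing as in Lemma 4(i), we get $\|y\|_{H^2}\le C\|F\|$, uniformly in $\lambda$.

As $\lambda\to0$, a subsequence converges weakly in $H^2$, and its traces and normal derivatives converge strongly in $L^2(\Gamma)$. We have $\beta_\lambda(y)\in\beta(y-\lambda\beta_\lambda(y))$, and the graph of $\beta$ is closed. Hence the limit solves the problem with $\beta$ in place of $\beta_\lambda$ and obeys the same estimate. It is unique by monotonicity.

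Since $\beta(t,0)=\{(2t,0)\}$, the pair $(u,0)$ solves (1). As $\beta-I$ is monotone, this solution is unique, and $w_n=y_n-(u,0)$ satisfies
$$\|w_{n+1}\|^2+\|\nabla w_{n+1}\|^2+\|w_{n+1}\|_{L^2(\Gamma)}^2\le\|w_n\|\,\|w_{n+1}\| .$$
By Friedrichs' inequality, $w_n\to0$ geometrically in $L^2$, and (2) gives $\Delta w_n\to0$ in $L^2$. The $H^2$ bound now yields weak convergence in $H^2$ and, by interpolation, geometric convergence in $H^s$ for $s<2$.

We next estimate the second component. A point $(p_1,p_2)$ of $\Lambda$ nearest to $(t,z)$ satisfies $p_2\ge0$ and $|p_2-z|\le|z|$. Thus $0\le p_2\le2z^+$, and (21) gives
$$z_{n+1}-\Delta z_{n+1}=z_n^+,\qquad-\partial_\nu z_{n+1}=V_nz_{n+1},$$
with measurable functions $1\le V_n\le3$ on $\Gamma$. For $i=1,3$, let $\phi_i$ be a first eigenfunction of $-\Delta$ with the condition $-\partial_\nu\phi_i=i\phi_i$, chosen positive on $\overline\Omega$. Let $\lambda_i>0$ be its eigenvalue. By comparison and induction,
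$$c(1+\lambda_3)^{-n}\phi_3\le z_n\le C(1+\lambda_1)^{-n}\phi_1 .$$
Hence there are constants $c_0,C_0>0$ such that $e^{-C_0n}\le z_n\le e^{-c_0n}$ for large $n$. Put $n_k=\lfloor k!/C_0\rfloor$. For all large $k$,
$$a_k\le z_{n_k}\le\tfrac12a_{k-1}\qquad\text{a.e. on }\Gamma. \tag{22}$$

Suppose that $a_k\le z\le a_{k-1}/2$. Since $a_{k+1}<a_k/2$, the squared distance from $(t,z)$ to the row $a_k\mathbb Z\times\{a_k\}$ is at most
$$(z-a_k)^2+\tfrac14a_k^2<(z-a_{k+1})^2\le(a_{k-1}-z)^2 .$$
All nearest points of $\Lambda$ therefore lie in that row. Let $b_k(t)$ be the convex hull of the points of $a_k\mathbb Z$ nearest to $t$. Then $b_k$ is a maximal monotone staircase, and its Lebesgue–Stieltjes measure is purely atomic. By (21) and (22),
$$\tilde g_k:=-\partial_\nu t_{n_k}-t_{n_k}\in b_k(t_{n_k})\qquad\text{a.e. on }\Gamma .$$

As $\tilde g_k\in H^{1/2}(\Gamma)$, Lemma 3 gives $Q(t_{n_k},\tilde g_k)=0$. The traces of $t_n$ converge strongly in $H^1(\Gamma)$, so
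$$E(t_{n_k})=\int_\Gamma|\nabla_\Gamma t_{n_k}|^2\to\int_\Gamma|\nabla_\Gamma u|^2 .$$
On the other hand, $-\partial_\nu u=2u$ gives $E(u)=2\int_\Gamma|\nabla_\Gamma u|^2$. The stated limit follows from Lemma 4(ii). $\square$

**Remark 3.** In Theorem 3 the resolvent is compact and strictly contractive in $L^2$, and it is bounded from $L^2$ to $H^2$, yet it is not continuous from $L^2$ to $H^2$. Thus the $H^2$ convergence asserted in [7] cannot be deduced from these properties alone.
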